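# Minimax Update Rates for Extremum Seeking on Noisy, Drifting Quadratic Maps: An Inverse-Square Law and a Sharp Factor of Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how often an extremum seeking controller must update its actuator. The map is quadratic, its optimizer is a Brownian motion, and its output is measured in white noise. The loss is taken in the worst case over drifts of the extremum value, and the actuator may play any pre-planned signal between updates. We compute the optimal loss of clocked controllers at every update rate. We then prove that no event-triggered controller reaches the same loss with less than one third of the updates, for any definite Hessian, dimension and noise level. The constant three is sharp. To come within $\varepsilon$ of the best loss attainable with unlimited updates, the minimal rate is $(1+o(1))\sqrt{B/\varepsilon}$ as $\varepsilon\to0$, with $B$ explicit, and a clock attains it. In contrast, scalar loops made of an integrator with bounded input and a sinusoid of bounded, constant amplitude need a rate of order at least $1/\varepsilon$ under every trigger. The upper bounds are approached by a Newton-based scheme with a gated dither of bounded amplitude and growing frequency. It uses the noise and drift intensities and arbitrarily loose bounds on the Hessian.

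**Keywords:** Extremum Seeking, Event-Triggered Control, Newton Method, Dual Control, Fundamental Limits.

## 1. Introduction

Extremum seeking dates back to Leblanc (1922), and its modern stability theory begins with Krstić and Wang (2000). A probing signal is added to the input of an unknown map, and the response is demodulated to find the direction of improvement. Newton-based versions also estimate the Hessian, so that the user can choose the local convergence rate (Moase et al., 2010; Ghaffari et al., 2012).

When the actuator is reached through a network, each control update has a cost. Event-triggered control sends an update only when a monitored condition calls for it (Tabuada, 2007). This idea was combined with gradient-based extremum seeking by Rodrigues et al. (2023), and with the Newton-based method by Rodrigues et al. (2025). The latter paper is our starting point. It compares the two methods by counting updates in a simulation, with 43 for Newton and 47 for the gradient. Multivariable, discrete-time and small-gain designs have followed (Rodrigues et al., 2026a,b,c).

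These works analyze particular schemes. They leave open how many updates are *necessary*, and how much a trigger can save over the best clock. Both questions matter most when the optimizer keeps moving and the measurements are noisy, since probing and updating can then never stop. Randomly disturbed parabolic maps are a classical model for this situation (Roberts, 1965; Jacobs and Langdon, 1970; Sternby, 1980). For a fixed optimizer and no update constraint, Pearlmutter (2005) bounds the cost of probing.

The closest results concern a Brownian state whose observation is free. Åström and Bernhardsson (2002) showed that a threshold beats a clock by a factor of three in the scalar case. Optimal ellipsoidal triggers are known in higher dimensions (Henningsson, 2012; Thelander Andrén et al., 2017; see also Cai et al., 2017). Costly observations of linear systems are studied by Meier et al. (1967) and, together with adjustment costs, by Alvarez et al. (2011). In extremum seeking, however, the measurement is nonlinear, and the same input must both track the optimizer and produce information about it.

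In this paper, we treat this dual control problem for quadratic maps with a Brownian optimizer and white noise, in the worst case over drifts of the extremum value. Let $r$ be the update rate and $J_0$ the optimal loss when $r$ is unlimited. We prove the following.

- Event triggering saves at most a factor of three in updates, at every attainable loss above $J_0$.
- The optimal excess over $J_0$ is asymptotic to $B/r^2$ for large $r$, where a clock is asymptotically optimal. It is asymptotic to $C/r$ for small $r$, where an ellipsoidal trigger is asymptotically optimal. Both constants are explicit.
- The usual scalar architecture, with any fixed bounds on the integrator input and on the constant dither amplitude, has excess at least $C/r$ at every rate.

Near $J_0$, the saving therefore comes from timing the dither. The proof reduces the problem to a Kalman filter whose variance is planned between events. It then combines a rearrangement argument, adapted from Hajek et al. (2008), with a change of clock that extends the factor of three to costly information.

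*Notation:* We write $|x|_H^2=x^THx$, $x_+=\max\{x,0\}$ and $\|x\|_2=(\mathbb E|x|^2)^{1/2}$. The vectors $\mathbf e_j$ form the standard basis of $\mathbb R^n$. The letter $c$ denotes constants that may change from line to line.

## 2. Problem Formulation

The output of the map is
$$
y(t)=Q^*(t)+\tfrac12(\theta(t)-\theta^*(t))^TH^*(\theta(t)-\theta^*(t)),\tag{1}
$$
where $\theta(t)\in\mathbb R^n$ is the input, $\theta^*(t)$ is the optimizer and $Q^*(t)$ is the extremum value. The Hessian $H^*$ is definite, of either sign. Let $H=\pm H^*$ be positive definite, with eigenvalues $h_1,\dots,h_n$. The controller continuously measures
$$
dY=y(t)\,dt+\sigma\,dV,\qquad\sigma>0,\tag{2}
$$
where $V$ is a standard Brownian motion.

**Definition 1.** Let $\mathcal F_t$ be generated by $Y$ up to time $t$ and by an independent random seed. A *controller* is a causal rule that produces:

1. stopping times $0=t_0<t_1<\cdots$, called events, with finitely many in each bounded interval;
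2. at each $t_k$, an $\mathcal F_{t_k}$-measurable, locally bounded function $U_k$, called the plan, with $\theta(t)=U_k(t)$ until the next event.

The controller is *clocked* if each $t_{k+1}$ is $\mathcal F_{t_k}$-measurable.

Clocked controllers include periodic and self-triggered ones. Memory, computation and packet size are unrestricted. In particular, Definition 1 covers the scalar architecture of Rodrigues et al. (2025),
$$
\theta(t)=\hat\theta(t)+a\sin(\omega t),\qquad \dot{\hat\theta}(t)=u_k,\quad t\in[t_k,t_{k+1}),\tag{3}
$$
with any Zeno-free trigger and any rule for computing $u_k$.

Let $N(T)$ count the events in $(0,T]$. The loss and the update rate are
$$
J=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T|y(t)-Q^*(t)|\,dt,\qquad
R=\limsup_{T\to\infty}\frac{\mathbb E N(T)}T.\tag{4}
$$
The loss includes the cost of probing.

## 3. Cost of Probing and Cost of Holding

### 3.1 Probing

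Define the strictly convex functions
$$
\gamma_i(p)=p+\frac{\sigma^2}{h_i^2p^2},\qquad p>0.\tag{5}
$$
The first term is an estimation variance. The second will turn out to be the dither power needed to maintain that variance. The minimum is $\gamma_i^*=\frac32p_i^*$, attained at $p_i^*=(2\sigma^2/h_i^2)^{1/3}$.

For $\tau>0$, let $p_i(\tau)$ be the unique solution of $\gamma_i(p)=\gamma_i(p+\tau)$, and set
$$
F(\tau)=\sum_{i=1}^n\frac{h_i}{2\tau}\int_{p_i(\tau)}^{p_i(\tau)+\tau}\gamma_i(p)\,dp.\tag{6}
$$
Each integral is taken over a sublevel interval, so $F$ is continuous and strictly increasing. As $\tau\to\infty$, $F(\tau)\sim\tau\operatorname{tr}H/4$. As $\tau\to0$, Taylor's formula and $\gamma_i''(p_i^*)=3/p_i^*$ give
$$
F(\tau)=J_0+B\tau^2+\mathcal O(\tau^3),\qquad
J_0=\tfrac34(2\sigma^2)^{1/3}\operatorname{tr}H^{1/3},\qquad
B=\frac{\operatorname{tr}H^{5/3}}{16(2\sigma^2)^{1/3}}.\tag{7}
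$$

### 3.2 Holding

Let $C>0$ be the unique solution of $\sum_i\sqrt{1+2h_i/C}=n+4$, and put $\pi_i=\frac14(\sqrt{1+2h_i/C}-1)$. Then
$$
\sum_i\pi_i=1,\qquad \pi_i+2\pi_i^2=\frac{h_i}{4C}.\tag{8}
$$
These numbers describe the known optimal ellipsoid for a freely observed Brownian motion. For $n=1$, $C=|H^*|/12$.

Let $K$, $S$ and $\Pi$ have the eigenvectors of $H$ and, with $p_i=p_i(\tau)$, the eigenvalues
$$
K_i=\frac{\tau}{p_i+\tau},\qquad S_i=\frac{\sigma}{h_i}\sqrt{\frac{\tau}{p_i(p_i+\tau)}},\qquad \Pi_i=\pi_i.\tag{9}
$$
All three matrices depend continuously on $H^*$.

## 4. Event-Triggered Newton-Based Extremum Seeking with a Gated Dither

Fix a period $\tau$, a small slot length $\delta$, an integer $k_0\ge1$ and a target rate $r$. Fix also $\bar h\ge1$, and let $\mathcal K$ be the set of definite matrices, of either sign, whose eigenvalues have modulus in $[1/\bar h,\bar h]$.

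The actuator stores a setpoint $\hat\theta$ and a matrix $\bar H\in\mathcal K$, initially $0$ and $I$. Let $\Gamma=\bar H^{-1}$, and let $\bar K,\bar S,\bar\Pi$ be the matrices (9) computed from $\bar H$.

### 4.1 Gradient and Hessian Estimates

The $k$th period $[(k-1)\tau,k\tau)$ ends with $n+n(n+1)/2$ slots of length $\delta$. Outside the slots, $\theta=\hat\theta$. In a slot with amplitude vector $a$ and local time $s$,
$$
\theta=\hat\theta+a\sin(\omega_ks),\qquad\omega_k=2\pi k^6/\delta.
$$
Growing frequencies are also used by Yilmaz et al. (2024). The controller applies the usual demodulators,
$$
\mathsf g(a)=\frac2\delta\int\sin(\omega_ks)\,dY,\qquad
\mathsf h(a)=-\frac8\delta\int\cos(2\omega_ks)\,dY.\tag{10}
$$

The first $n$ slots use $a_j=\sqrt{2/\delta}\,\bar S\mathbf e_j$ and give the gradient estimate
$$
\hat G_k=\sqrt{\delta/2}\;\bar S^{-1}\big(\mathsf g(a_1),\dots,\mathsf g(a_n)\big)^T.
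$$
The other slots use $a=\mathbf e_i+\mathbf e_j$, $i\le j$. They determine the symmetric matrix whose quadratic form equals $\mathsf h(a)$ at these vectors. Let $\hat H_k$ be a nearest point of $\mathcal K$ to the average of these matrices over the first $k$ periods.

### 4.2 Triggering Mechanism

**Definition 2.** Starting from $\hat m_0=0$, the controller performs two operations at each time $k\tau$.

1. It updates an internal estimate by the damped Newton step
$$
\hat m_k=\operatorname{proj}_k\big[\hat m_{k-1}+\bar K(\hat\theta-\Gamma\hat G_k-\hat m_{k-1})\big],\tag{11}
$$
where $\operatorname{proj}_k$ is the projection onto the ball $\{|x|\le k\}$.

2. It generates an event if $k_0$ divides $k$, or if
$$
r\,(\hat m_k-\hat\theta)^T\bar\Pi(\hat m_k-\hat\theta)\ge1.\tag{12}
$$
At an event, $\hat\theta$ is reset to $\hat m_k$. If $k_0$ divides $k$, then $\bar H$ is also reset to $\hat H_k$.

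The transmitted pair $(\hat\theta,\bar H)$ determines the plan. Events are at least $\tau$ apart, which excludes Zeno behavior. For $k_0=1$, the controller is periodic.

## 5. Performance Analysis

We make the following assumptions.

**(A1)** The Hessian $H^*$ is constant and definite.

**(A2)** The process $\theta^*(t)-\theta^*(0)$ is a standard Brownian motion independent of $V$, and $\theta^*(0)$ is deterministic.

**(A3)** For some $\rho$, the extremum value belongs to the class $\mathcal Q_\rho$ of continuous processes that are independent of $(\theta^*,V)$ and satisfy $\|Q^*(t)-Q^*(s)\|_2\le\rho|t-s|^{1/2}$.

**(A4)** Plans reach the actuator without delay or error.

A known nonsingular drift covariance reduces to (A2) by a linear change of the input. Define the minimax loss
$$
J^*(r)=\sup_{\rho>0}\ \inf\ \sup_{Q^*\in\mathcal Q_\rho}J,\tag{13}
$$
where the infimum is over controllers with $R\le r$ for all $Q^*\in\mathcal Q_\rho$. These controllers may know $H^*$ and $\rho$.

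Define $J^*_{\rm clk}(r)$ in the same way for clocked controllers. For $n=1$, define $J^*_{\sin}(r)$ using controllers of the form (3) with $|a|\le\bar a$, $|u_k|\le\bar u$ and any $\omega>0$. The bounds $\bar a,\bar u$ are arbitrary but fixed.

**Theorem 1.** *Under (A1)–(A4), the following statements hold.*

*(i) For every $r>0$, $J^*_{\rm clk}(r)=F(1/r)$.*

*(ii) For every $r>0$,*
$$
\max\Big\{F\Big(\frac1{3r}\Big),\frac Cr\Big\}\le J^*(r)\le\min\Big\{F\Big(\frac1r\Big),\,J_0+\frac Cr\Big\}.\tag{14}
$$

*(iii) As $r\to\infty$,*
$$
J^*(r)=J_0+\frac{B+o(1)}{r^2}.\tag{15}
$$

*(iv) For $n=1$, every $r>0$ and all $\bar a,\bar u$,*
$$
J^*_{\sin}(r)\ge J_0+\frac{|H^*|}{12r}.\tag{16}
$$

**Proof.** See Appendix A. ∎

The upper bounds do not require knowledge of the Hessian, of its sign, or of $\rho$.

**Theorem 2.** *Assume (A1)–(A4) and $H^*\in\mathcal K$, and consider the controller of Definition 2. If $k_0=1$, then $R=1/\tau$ and $J\le F(\tau)+o(1)$. For any $k_0$ and $r\tau\le1$,*
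$$
R\le r+\frac1{k_0\tau}+o(1),\qquad
J\le F(\tau)+\frac Cr\Big(1+51(r\tau)^{1/5}+\frac1{k_0r\tau}\Big)+o(1).\tag{17}
$$
*The terms $o(1)$ vanish as $\delta\to0$, uniformly in $\rho$ and $Q^*\in\mathcal Q_\rho$.*

**Proof.** See Appendix B. ∎

To read Theorem 1 in terms of updates, let $r^*(\varepsilon)$ be the infimum of the rates with $J^*(r)\le J_0+\varepsilon$. Define $r_{\rm clk}(\varepsilon)$ likewise. Then
$$
\tfrac13r_{\rm clk}(\varepsilon)\le r^*(\varepsilon)\le r_{\rm clk}(\varepsilon)\qquad\text{for all }\varepsilon>0.
$$
As $\varepsilon\to0$, both rates are asymptotic to $\sqrt{B/\varepsilon}$. As $\varepsilon\to\infty$, (8) and (14) give
$$
\frac{r_{\rm clk}(\varepsilon)}{r^*(\varepsilon)}\longrightarrow\frac{\operatorname{tr}H}{4C}=1+2\sum_i\pi_i^2\in\Big[1+\frac2n,\,3\Big].
$$
The limit equals three for $n=1$, so the constant in (14) cannot be improved.

The gap between (15) and (16) has a simple cause. A constant-amplitude dither pays for information that remains unused until the next event. Probing just before each update removes this first-order loss. What remains is the second-order cost of letting the variance move around the minimum of $\gamma_i$.

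Formula (9) also shows when the design has the Hessian-independent contraction of the Newton method. As $\tau\to\infty$, $K\to I$, which is the full Newton step. As $\tau\to0$, the contraction rate $K_i/\tau$ tends to $(h_i^2/2\sigma^2)^{1/3}$ and depends on the curvature.

## 6. Numerical Example

Take $H^*=-0.15$, as in Rodrigues et al. (2025), and $\sigma=0.15/\sqrt2$. Then $p^*=1$, $J_0=0.1125$ and $C=0.0125$. The curve (6) has the parametrization
$$
\tau=2\sqrt{s^2-\sqrt s},\qquad F=0.075\Big(s+\frac1{2\sqrt s}\Big),\qquad s>1.
$$
The table lists update rates computed from these formulas, without simulation.

| $\varepsilon/J_0$ | Lower bound $r_{\rm clk}/3$ | Best clock $r_{\rm clk}$ | $C/\varepsilon$ |
|---|---|---|---|
| 10 | 0.0103 | 0.0308 | 0.0111 |
| 1 | 0.070 | 0.211 | 0.111 |
| 0.1 | 0.29 | 0.87 | 1.11 |
| 0.01 | 0.96 | 2.87 | 11.1 |
| 0.001 | 3.04 | 9.12 | 111 |

The last column is approached by the trigger (12), and it is also a lower bound for the architecture (3). In the first row, triggering saves almost the full factor of three. In the last row, (3) needs at least twelve times as many updates as a clock with a gated dither.

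## 7. Conclusion

For noisy quadratic maps with a Brownian optimizer, we have determined the minimax update rate exactly for clocked controllers. For general controllers, we have determined it within a factor of three at every loss, and with exact constants at both extremes. Triggering pays when updates are scarce, whereas timing the dither pays near the optimal loss.

The exact value of $J^*(r)$ at intermediate rates remains open. Apart from the bound $J\ge C/r$, the lower bounds use the worst case over $Q^*$ and are not claimed for a constant extremum value. Plant dynamics and limits on the dither frequency are not covered.

## Appendix A. Proof of Theorem 1

The upper bound $F(1/r)$ follows from Theorem 2 with $k_0=1$ and $\tau=1/r$. For $J_0+C/r$, apply (17) with a target rate slightly below $r$. Choose $\tau$ small, then $k_0$ large, then $\delta$ small.

The lower bounds are proved in five parts. We rotate the input so that $H$ is diagonal, and change the sign of $Y$ if necessary so that $H^*=H$.

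### A. Centering the Plan

We say that a continuous adapted process $X$, with $X(0)=0$, *has variance $v$* if each increment $X(t)-X(s)$ is independent of the filtration at time $s$ and has law $\mathcal N(0,v(t)-v(s))$. Here $v$ is deterministic and continuous, with $v(0)=0$.

**Lemma 1.** *Let $X$ and $\tilde X$ have diagonal variances $v$ and $\tilde v$ on $[0,T]$, with $v-\tilde v$ nondecreasing. Let $\lambda$ be continuous and $u$ bounded and measurable, both deterministic. For every stopping time $\varsigma\le T$,*
$$
\mathbb E\int_0^\varsigma\big(\lambda-|X-u|_H^2\big)dt\le\sup_{\tilde\varsigma\le T}\mathbb E\int_0^{\tilde\varsigma}\big(\lambda-|\tilde X|_H^2\big)dt,\tag{A.1}
$$
*where the supremum is over stopping times of $\tilde X$.*

**Proof.** Consider the finite grid $s_j=s_0+j\Delta<T$, with $s_0\in[0,\Delta)$. Let $G_j$ be the law of $X(s_{j+1})-X(s_j)$. Define backwards
$$
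\phi_j(x)=\big[\lambda(s_j)-|x-u(s_j)|_H^2+(G_j*\phi_{j+1})(x)\big]_+,
$$
omitting the convolution at the last grid point. These functions are continuous and compactly supported. By backward induction, $\mathcal V(u,v)=\mathbb E\phi_0(X(s_0))$ is the largest expected sum of rewards over the grid points before a stopping time.

Let $u^\circ$ be $u$ with its first coordinate set to zero, and let $\phi_j^\circ$ be the corresponding functions. For $E\subset\mathbb R$ of finite measure, let $E^\star$ be the centered interval of the same measure. We claim that, for all $x'\in\mathbb R^{n-1}$,
$$
\int_E\phi_j(x_1,x')\,dx_1\le\int_{E^\star}\phi_j^\circ(x_1,x')\,dx_1.\tag{A.2}
$$

Assume this for $j+1$. Since $\phi_j^\circ\ge0$, we may shrink $E$ so that $\phi_j(\cdot,x')>0$ on it. The quadratic term is then handled by
$$
\int_E(x_1-u_1)^2dx_1\ge\int_{E^\star}x_1^2dx_1.
$$
For the convolution, let $G$ be the first factor of the product measure $G_j$. Let $\psi$ and $\psi^\circ$ be sections of $\phi_{j+1}$ and $\phi^\circ_{j+1}$ at the same last $n-1$ coordinates, and let $\psi^\star$ be the symmetric decreasing rearrangement of $\psi$. Then
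$$
\int_EG*\psi\le\int(G*1_{E^\star})\,\psi^\star\le\int(G*1_{E^\star})\,\psi^\circ=\int_{E^\star}G*\psi^\circ.
$$
The first step is the Riesz rearrangement inequality (Lieb and Loss, 2001, Theorem 3.7). The second follows from the induction hypothesis, because $G*1_{E^\star}$ is a mixture of indicators of centered intervals. If $G$ is a point mass, the hypothesis applies directly. Integrating over the other factors of $G_j$ proves (A.2).

The law of $X_1(s_0)$ is a mixture of uniform laws on centered intervals, or a limit of such laws. Hence $\mathcal V(u,v)\le\mathcal V(u^\circ,v)$. Treating each coordinate in turn gives $\mathcal V(u,v)\le\mathcal V(0,v)$.

Next, realize $X$ in law as $\tilde X+X'$, with $X'$ independent of $\tilde X$. Conditioning on the whole path of $X'$ turns it into a deterministic shift, so $\mathcal V(0,v)\le\mathcal V(0,\tilde v)$.

Finally, integrate over $s_0$. The left side of (A.1) is at most $\Delta\sup_{s_0}\mathcal V(0,\tilde v)$. The Riemann sums of $\lambda-|\tilde X|_H^2$ converge in $L^1$, uniformly in $s_0$ and in the endpoint. Letting $\Delta\to0$ proves (A.1). ∎

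### B. One Inter-Event Interval

Fix a coordinate and drop its index. For a constant $\lambda>\gamma^*$, put
$$
f=\lambda-\gamma,\qquad \ell=\lambda-\gamma^*,\qquad \Psi(p)=\int_p^\infty f_+,\qquad A=\int_0^\infty f_+.
$$

**Lemma 2.** *Let $p(t)>0$ be deterministic and Lipschitz on $[0,T]$, with $\dot p\le1$. Let the scalar process $X$ have variance $v(t)=t+p(0)-p(t)$. For $u$ and $\varsigma$ as in Lemma 1, set*
$$
\mathcal R=\mathbb E\int_0^\varsigma\big[f(p(t))-(X(t)-u(t))^2\big]dt.
$$

*(a) If $\varsigma$ is deterministic, then $\mathcal R\le A$.*

*(b) For every $\varsigma$, $\mathcal R\le3A$.*

*(c) If $\mu>1$ and $3\mu^2\ell^2\le(\mu-1)^3A$, then $\mathcal R\le\mu A$.*

*(d) If $p$ stays in an interval of length $\eta$, then $\mathcal R\le\frac32(\ell+\eta)^2$.*

**Proof.** For (a), use $\mathbb E(X-u)^2\ge v$ and $f'\ge-1$. The expected integrand is at most $f(p+v)=f(p(0)+t)$, whose integral is at most $A$.

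For the other cases, suppose that $\Phi(x,z)\ge0$ solves $\Phi_z=\frac12\Phi_{xx}$, and that a Lipschitz, piecewise $C^1$ function $\zeta$ satisfies
$$
0\le\zeta'\le1,\qquad \zeta'(p)\,\Phi_z(x,\zeta(p))\le x^2-f(p).\tag{A.3}
$$
Apply Lemma 1 with the slower variance defined by $\dot{\tilde v}=\zeta'(p)\dot v$. Since $\dot p+\dot v=1$, the Itô drift of $\Phi(\tilde X,\zeta(p))$ is $\zeta'\Phi_z$. By (A.3), optional stopping and $\Phi\ge0$,
$$
\mathcal R\le\Phi\big(0,\zeta(p(0))\big).\tag{A.4}
$$

For (b) and (d), let $\xi$ be standard normal and take
$$
\Phi(x,z)=\tfrac16\,\mathbb E\big(3b-(x+\sqrt z\,\xi)^2\big)^2.
$$
Then $\Phi_z=x^2+z-b$, and $\Phi(0,z)\le\frac32b^2$ for $0\le z\le b$.

In case (b), choose
$$
b=\sqrt{2A},\qquad\zeta(p)=b-\sqrt{2\Psi(p)}.
$$
Because $f'\ge-1$, we have $\Psi\ge f_+^2/2$. Thus $\zeta'=f_+/\sqrt{2\Psi}$ lies in $[0,1]$, where we set $\zeta'=0$ if $\Psi=0$. Moreover, $\zeta'\Phi_z=\zeta'x^2-f_+$. So (A.3) holds, and (A.4) gives $\mathcal R\le3A$.

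In case (d), choose $b=\ell+\eta$ and $\zeta(p)=p-\min_tp(t)$. Then $\zeta'\Phi_z\le x^2-\ell\le x^2-f$, and (A.4) gives the claim.

In case (c), take
$$
\Phi(x,z)=\frac{D}{\sqrt z}e^{-x^2/(2z)},\qquad D^2=\tfrac32\ell\mu^2A^2,\qquad
\zeta=\frac{D^2}{((\mu-1)A+\Psi)^2}.
$$
Then $\zeta\ge\frac32\ell$ and $0\le\zeta'\le3\mu^2\ell^2/((\mu-1)^3A)\le1$. With $s=x^2/\zeta$,
$$
\zeta'\Phi_z=f_+\cdot(s-1)e^{-s/2}\le f_+\cdot(\tfrac32s-1)\le x^2-f.
$$
Since $\Phi(0,\zeta)=(\mu-1)A+\Psi\le\mu A$, the claim follows from (A.4). ∎

### C. Reduction to a Planned Kalman Filter

Fix $\kappa,\Lambda>0$ and $T>1$. In this part, constants may depend on these numbers and on $H,\sigma$, but not on the controller.

*Step 1: A drifting extremum value acts as a washout filter.* Let $Q^*$ be a Brownian motion with variance $\rho^2$ per unit time, started from $\mathcal N(0,\rho\sigma)$. It belongs to $\mathcal Q_\rho$. Put $\alpha=\rho/\sigma$ and define $Z$ by $dZ=dY-\alpha Z\,dt$, $Z(0)=0$. The processes $Y$ and $Z$ determine each other causally.

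The transformation from $Y$ to $Z$ produces the innovations of the stationary Kalman filter for $Q^*dt+\sigma dV$. By linearity,
$$
dZ=(\mathcal HL)\,dt+\sigma\,d\bar V,\qquad L=\tfrac12|\theta-\theta^*|_H^2,\tag{A.5}
$$
where $\bar V$ is a Brownian motion independent of $\theta^*$, and
$$
(\mathcal Hx)(t)=x(t)-\int_0^t\alpha e^{-\alpha(t-s)}x(s)\,ds.
$$

*Step 2: Blocks.* Divide time into blocks of length $T$. Condition on the seed and on the past of $(\theta^*,\bar V)$ at the start of a block. Shift time and space so that the block is $[0,T]$ and $\theta^*=W$ is a Brownian motion from zero.

The controller continues with its current plan, and it remains clocked if it was clocked. After a known decaying term is subtracted, (A.5) still holds. With $N=N(T)$, define the conditional block cost
$$
\mathcal C=\mathbb E\Big[\int_0^TL\,dt+\kappa N\Big].
$$
Our goal is to prove, for suitable $\kappa$ and $\Lambda$, that
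$$
\mathcal C\ge\Lambda T-c_0\quad\text{for all }\alpha\ge\alpha_0(T),\tag{A.6}
$$
with $c_0$ independent of $T$. Summing over blocks then gives $J+\kappa R\ge\Lambda-c_0/T$. Since $T$ is arbitrary, the minimax loss at rate $r$ is at least $\Lambda-\kappa r$. In proving (A.6), we may assume $\mathcal C\le\Lambda T$.

*Step 3: Truncation.* Once $\int_0^t|\theta|^2$ or the number of events reaches an integer $M$, set $\theta=0$ and generate no further events. Each plan determines when it would reach the energy limit. The modified rule is therefore a controller, and it is clocked if the original one is.

By Markov's inequality, truncation has probability $\mathcal O(1/M)$. By the Cauchy–Schwarz inequality, it increases the cost by $\mathcal O(M^{-1/2})$. From now on we use the truncated controller, and constants may depend on $M$.

*Step 4: Linearizing the observation.* Put $d=\mathcal H\theta$ and $\beta=\theta-d$. Then $\dot\beta=\alpha d$ and $\beta(0)=0$. Expanding $L$ gives
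$$
\mathcal HL=\mathcal H\big[\tfrac12|\theta|_H^2\big]-d^THW+\chi,
$$
where
$$
\chi(t)=\mathcal H\big[\tfrac12|W|_H^2\big](t)-\int_0^t\alpha e^{-\alpha(t-s)}\theta(s)^TH\big(W(t)-W(s)\big)ds.
$$
The increments of $|W|_H^2$ have mean square at most $c|t-s|$. Also, $\theta(s)$ is independent of $W(t)-W(s)$, and $\int_0^T|\theta|^2\le M$. Jensen's inequality therefore yields $\mathbb E\int_0^T\chi^2\le c/\alpha$.

Given the path of $W$, the integral $\int\chi^2$ is bounded. Girsanov's theorem, applied conditionally on $W$, gives a measure $\tilde{\mathbb P}$ under which $W$ and $\tilde V=\bar V+\sigma^{-1}\int\chi$ are independent Brownian motions. The relative entropy of $\mathbb P$ with respect to $\tilde{\mathbb P}$ is $\mathbb E\int\chi^2/(2\sigma^2)$. By Pinsker's inequality, their total variation distance is $\mathcal O(\alpha^{-1/2})$.

The random cost is at most $c+c\int|W|^2$, and this bound has the same law under both measures. The two expected costs thus differ by $\mathcal O(\alpha^{-1/4})$. Under $\tilde{\mathbb P}$,
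$$
dZ=\big(\mathcal H[\tfrac12|\theta|_H^2]-d^THW\big)dt+\sigma\,d\tilde V.\tag{A.7}
$$
Induction over the events shows that $Z$ and $\theta$ are adapted to $(W,\tilde V)$.

*Step 5: Splitting the loss.* Itô's formula gives
$$
0\le\tilde{\mathbb E}|\beta(T)-W(T)|_H^2=2\alpha\,\tilde{\mathbb E}\int_0^Td^TH(\beta-W)\,dt+T\operatorname{tr}H.
$$
Since $\theta=d+\beta$, it follows that
$$
\tilde{\mathbb E}\int_0^TL\,dt\ge\frac12\tilde{\mathbb E}\int_0^T\big(|d|_H^2+|\beta-W|_H^2\big)dt-\frac{T\operatorname{tr}H}{2\alpha}.\tag{A.8}
$$

*Step 6: The price of information.* The drift in (A.7) is affine in $W$, and its coefficients are causal functionals of $Z$. In this situation, the conditional law of $W(t)$ is Gaussian and obeys the Kalman–Bucy equations (Liptser and Shiryaev, 2001, Chapter 12). The coefficients can be made bounded by stopping at the first plan that exceeds a given bound on $[0,T]$, and then letting that bound grow. The conditional mean $m$ and covariance $P$ satisfy
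$$
dm=-\sigma^{-1}PHd\;d\nu,\qquad \dot P=I-\sigma^{-2}PHdd^THP,\qquad P(0)=0,\tag{A.9}
$$
where $\nu$ is a Brownian motion in the observation filtration. In particular,
$$
\tilde{\mathbb E}|\beta-W|_H^2=\tilde{\mathbb E}\big[|\beta-m|_H^2+\operatorname{tr}HP\big].
$$

For $t>0$, $P$ is positive definite, and (A.9) implies
$$
\sigma^{-2}|d|_H^2=\frac{d}{dt}\operatorname{tr}(H^{-1}P^{-1})+\operatorname{tr}(H^{-1}P^{-2}).
$$
We have $(P^{-2})_{ii}\ge P_{ii}^{-2}\ge t^{-2}$, and $P(s)^{-1}=s^{-1}I+\mathcal O(s)$ as $s\to0$. Integrating from $s$ to $T$ and letting $s\to0$ gives
$$
\int_0^T|d|_H^2\,dt\ge\sum_i\int_1^T\frac{\sigma^2}{h_iP_{ii}^2}\,dt-\sigma^2\operatorname{tr}H^{-1}.
$$

Choose $M$ and then $\alpha$ so large that the errors in Steps 3–5 total at most one. We obtain
$$
\mathcal C\ge\sum_i\frac{h_i}2\,\tilde{\mathbb E}\int_1^T\big[(m_i-\beta_i)^2+\gamma_i(P_{ii})\big]dt+\kappa\,\tilde{\mathbb E}N-c_1,\tag{A.10}
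$$
where $c_1=1+\frac12\sigma^2\operatorname{tr}H^{-1}$.

### D. Lower Bounds in (i)–(iii)

The events divide $[1,T]$ into at most $N+1$ intervals. Condition on the observations at the start $s$ of one interval. The current plan determines $d$, $\beta$ and $P$ until the next event. Extend them to time $T$ according to that plan.

By (A.9), the corresponding extension of $m_i(t)-m_i(s)$ has variance $t-s+P_{ii}(s)-P_{ii}(t)$. Lemma 2 therefore applies with $p=P_{ii}$ and $u=\beta_i-m_i(s)$.

For $\mu\ge1$, put $\tau=1/(\mu r)$ and $\lambda_i=\gamma_i(p_i(\tau))$, and let $A_i,\ell_i$ be as in Part B. Suppose that Lemma 2 gives the bound $\mu A_i$ in every coordinate. Summing over the intervals,
$$
\tilde{\mathbb E}\int_1^T\big[(m_i-\beta_i)^2+\gamma_i(P_{ii})\big]dt\ge\lambda_i(T-1)-\mu A_i(\tilde{\mathbb E}N+1).
$$
Then (A.10) yields (A.6) with $\Lambda=\frac12\sum_ih_i\lambda_i$, $\kappa=\frac\mu2\sum_ih_iA_i$ and $c_0=\Lambda+\kappa+c_1$. The minimax loss is thus at least
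$$
\Lambda-\kappa r=\sum_i\frac{h_i}2\Big(\lambda_i-\frac{A_i}\tau\Big)=F\Big(\frac1{\mu r}\Big).\tag{A.11}
$$

For clocked controllers, Lemma 2(a) allows $\mu=1$, which proves (i). For all controllers, Lemma 2(b) allows $\mu=3$, which gives the first lower bound in (ii).

Now fix any $\mu>1$ and let $r\to\infty$. We have $\ell_i=\mathcal O(\tau^2)$, and concavity of $\lambda_i-\gamma_i$ gives $A_i\ge\ell_i\tau/2$. Hence $\ell_i^2/A_i\to0$, and Lemma 2(c) applies for large $r$. From (A.11) and (7),
$$
\liminf_{r\to\infty}r^2\big(J^*(r)-J_0\big)\ge B/\mu^2.
$$
Letting $\mu\downarrow1$ and using $J^*(r)\le F(1/r)$ proves (iii).

It remains to prove $J\ge C/r$. Put $q(x)=r\,x^T\Pi x$. By (8), half the Laplacian of $(1-q)^2$ equals $-2r+r^2|x|_H^2/(2C)$. Since $(1-q)^2\ge0$, Itô's formula gives, for every bounded stopping time,
$$
\mathbb E\int_0^\varsigma\Big(\frac{4C}r-|W|_H^2\Big)dt\le\frac{2C}{r^2}.
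$$
Apply Lemma 1 to the increments of $\theta^*$ on each inter-event interval of the original system, conditionally on the entire past. Summing gives $2J\ge4C/r-2CR/r^2\ge2C/r$. This completes (ii).

### E. Constant-Amplitude Dither

Let $n=1$, $h=|H^*|$, and let the controller have the form (3). Fix $\eta>0$ and set
$$
\ell=\frac1{3r},\qquad\lambda=\gamma^*+\ell,\qquad\Lambda=\frac{h\lambda}2,\qquad\kappa=\frac{3h}4(\ell+\eta)^2.
$$

Consider a path of the block on which no truncation occurs. The energy bound, together with $|\dot{\hat\theta}|\le\bar u$ and $|a|\le\bar a$, bounds $|\hat\theta(0)|$. Thus
$$
d(t)=a'\sin(\omega t+\varphi)+\mathcal O(e^{-\alpha t}+\alpha^{-1}),\qquad a'=\frac{|a|\omega}{\sqrt{\omega^2+\alpha^2}}.
$$
Since $a'^2/\omega\le\bar a^2/\alpha$, we have $\int_0^td^2=a'^2t/2+\mathcal O(1/\alpha)$, uniformly in $\omega$.

Both $P$ and $\dot P$ are bounded independently of $\alpha$. Integration by parts in (A.9) and Gronwall's inequality give
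$$
P(t)=\bar p\tanh(t/\bar p)+\mathcal O(1/\alpha),\qquad\bar p=\frac{\sqrt2\,\sigma}{ha'},
$$
where the leading term is $t$ if $a'=0$. Hence there is $T_0\ge1$, depending only on $\lambda$ and $\eta$, with the following property. For $T>T_0$, large $\alpha$ and all $t\in[T_0,T]$,

- $P(t)\ge\lambda$ if $\bar p\ge2\lambda$;
- $|P(t)-\bar p|<\eta/2$ if $\bar p<2\lambda$.

Take $M$ and $\alpha$ so large that truncation has $\tilde{\mathbb P}$-probability at most $1/T$. In the first case, $\gamma(P)\ge\lambda$, so the expected integral in (A.10) is at least $\lambda(T-T_0-1)$.

In the second case, stop at the first time $t\ge T_0$ with $|P(t)-\bar p|\ge\eta/2$, or at $T$. Each plan determines when this would happen, so that time can serve as the horizon in Lemma 2(d). The expected integral is then at least
$$
\lambda(T-T_0-1)-\tfrac32(\ell+\eta)^2(\tilde{\mathbb E}N+1).
$$

In both cases (A.6) holds. Letting $\eta\to0$ in $\Lambda-\kappa r$ gives $J_0+h/(12r)$, which proves (iv). ∎

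## Appendix B. Proof of Theorem 2

We compare the controller with a stationary Kalman filter and then count events. The constants $c$ below do not depend on $\delta$, $\rho$ or $Q^*$. The constants implicit in terms that vanish as $k\to\infty$ may depend on them.

### A. Demodulation Errors

Suppose that $\|x(t)-x(s)\|_2\le L_0|t-s|^{1/2}$ on a slot, and that $\psi$ is bounded and $2\pi$-periodic with zero mean. Freezing $x$ on each dither cycle shows that the slot average of $\psi(\omega_ks)x$ has $L^2$ norm $\mathcal O(L_0\omega_k^{-1/2})$.

In period $k$ we have $|\hat\theta|\le k$. Put $\tilde\theta=\hat\theta-\theta^*$. The processes $Q^*+\frac12\tilde\theta^TH^*\tilde\theta$ and $a^TH^*\tilde\theta$ satisfy the preceding condition with $L_0=\mathcal O(k)$. Substituting (1) into (10) gives, up to errors $\mathcal O(k^{-2})$ in $L^2$,
$$
\mathsf h(a)=a^TH^*a+\text{noise},\qquad
\mathsf g(a)=\frac2\delta\int\sin^2(\omega_ks)\,a^TH^*\tilde\theta\,ds+\text{noise}.
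$$
The noise terms are centered Gaussians, independent across slots, with variances $32\sigma^2/\delta$ and $2\sigma^2/\delta$.

The sum of the absolute errors over all periods is a random variable $\mathcal E\in L^2$, so $\mathbb P(\mathcal E>\eta k)=o(k^{-2})$. The averaged Gaussian noise has exponentially small tails. Therefore, in period $k$,
$$
\mathbb P\big(|\bar H-H^*|>\eta\big)=o(k^{-2})\qquad\text{for every }\eta>0.\tag{B.1}
$$
With $\theta_k^*=\theta^*(k\tau)$, we also have
$$
\hat G_k=H^*(\hat\theta-\theta_k^*)+\sigma\bar S^{-1}\xi_k+\epsilon_k,\qquad\limsup_k\|\epsilon_k\|_2\le c\sqrt\delta,\tag{B.2}
$$
where the $\xi_k$ are independent standard normal vectors, independent of $\theta^*$.

### B. Comparison with the Kalman Filter

Define
$$
z_k=\theta_k^*-\sigma(SH^*)^{-1}\xi_k,\qquad m_k=m_{k-1}+K(z_k-m_{k-1}),\qquad m_0=0.
$$
The noise covariance of $z_k$ has eigenvalues $p_i(p_i+\tau)/\tau$. Thus $K$ is the stationary Kalman gain, and the limiting error variances are the $p_i$. As $k\to\infty$, any fixed number of consecutive increments of $m$ become independent $\mathcal N(0,\tau I)$ vectors. In the limit, the increments up to step $k$ are also independent of $m_k-\theta_k^*$.

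By (B.2), the argument of the projection in (11), minus $m_k$, equals
$$
\begin{aligned}
&(I-K)(\hat m_{k-1}-m_{k-1})-\bar K\Gamma\epsilon_k+(\bar K-K)(z_k-\hat m_{k-1})\\
&\quad+\bar K(I-\Gamma H^*)(\hat\theta-\theta_k^*)-\sigma\bar K\big(\Gamma\bar S^{-1}-(SH^*)^{-1}\big)\xi_k.
\end{aligned}
$$

Put $D_k=\|\hat m_k-m_k\|_2$. The trigger ensures $|\hat\theta-\hat m_{k-1}|\le c$, so the vectors in the last three terms have $L^2$ norm at most $D_{k-1}+c$. They are also bounded by $k$ plus the norm of a Gaussian vector of size $\mathcal O(\sqrt k)$. The matrices multiplying them are bounded. By (B.1), these matrices have norm at most $\eta$ outside an event of probability $o(k^{-2})$.

The projection is nonexpansive, and $\|\operatorname{proj}_km_k-m_k\|_2\to0$. Consequently, as $k\to\infty$,
$$
D_k\le(|I-K|+3\eta)D_{k-1}+c\eta+c\sqrt\delta+o(1).
$$
Since $|I-K|<1$ and $\eta$ is arbitrary,
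$$
\limsup_kD_k\le c\sqrt\delta.\tag{B.3}
$$

Let $q(e)=r\,e^T\Pi e$. Consider the reset walk
$$
e_0=0,\qquad e_j^-=e_{j-1}+w_j,\qquad e_j=e_j^-\,1_{\{q(e_j^-)<1\}},\qquad1\le j\le k_0,
$$
with independent $w_j\sim\mathcal N(0,\tau I)$. Almost surely, no $q(e_j^-)$ equals one.

Let $k\to\infty$ and then $\delta\to0$. By (B.1), (B.3) and the continuous mapping theorem, the trigger decisions and the bounded errors $\hat m-\hat\theta$ between two forced events converge in law to those of this walk. The convergence is joint with the estimation errors, whose second moments converge by (B.3).

Consider the period that starts with holding error $e_j$. The Hessian slots and the dither cross terms contribute $\mathcal O(\sqrt\delta)$ to its expected loss. That loss therefore converges to
$$
\sum_i\frac{h_i}2\Big(\tau p_i+\frac{\tau^2}2+S_i^2\Big)+\frac\tau2\mathbb E|e_j|_H^2=\tau F(\tau)+\frac\tau2\mathbb E|e_j|_H^2.\tag{B.4}
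$$
The limit $\delta\to0$ is uniform in $\rho$ and $Q^*$, because the bound (B.3) is. For $k_0=1$, only $e_0=0$ occurs, which proves the first claim.

### C. Update Rate and Holding Loss

Write $q_j=q(e_j^-)$. Since $\operatorname{tr}\Pi=1$, we have $\mathbb Eq_j=\mathbb Eq(e_{j-1})+r\tau$. Summation gives
$$
\sum_{j=1}^{k_0}\mathbb E[q_j;\,q_j\ge1]\le k_0r\tau.\tag{B.5}
$$
This bounds the expected number of threshold events. Adding the forced event gives the rate bound in (17).

By (8),
$$
\mathbb Eq_j^2\ge\mathbb Eq(e_{j-1})^2+\frac{r^2\tau}{2C}\mathbb E|e_{j-1}|_H^2.
$$
Also, $\sqrt{q_j}\le1+\sqrt{q(w_j)}$. Separating the cases $q(w_j)\le\eta^2$ and $q(w_j)>\eta^2$ yields
$$
q_j^2\le(1+\eta)^2q_j+(1+1/\eta)^4q(w_j)^2.
$$
Sum over $j$, and use (B.5), $q(e_{k_0})<1$ and $\mathbb Eq(w_j)^2\le3r^2\tau^2$. The result is
$$
\frac1{k_0}\sum_{j=0}^{k_0-1}\frac12\mathbb E|e_j|_H^2\le\frac Cr\Big[\frac1{k_0r\tau}+(1+\eta)^2+3(1+1/\eta)^4r\tau\Big].
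$$
For $\eta=(r\tau)^{1/5}\le1$, the last two terms total at most $1+51\eta$. Together with (B.4), this proves (17). ∎
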